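\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}
\title{A Short Proof of Incremental Practical Stability for\\ Backstepping with Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Sundarsingh, Dey and Jagtap states that backstepping on a Gaussian process model makes a partially unknown strict-feedback system incrementally input-to-state practically stable ($\delta$-ISpS) with high probability. We prove it with one algebraic identity and the variation of constants formula. The controller, metric and setting are theirs: known constant input coefficients, a drift in a reproducing kernel Hilbert space, and a forward invariant state set on which the posterior variances and the Jacobians of the virtual controls are bounded. The proof works for all positive gains and every data set, and its offset is linear in the model error. For conditionally sub-Gaussian noise, a short self-contained lemma gives a computable offset that is valid with probability at least $1-\epsilon$.
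\end{abstract}

\section{Introduction}
Incremental stability compares the solutions of a system with one another, so it needs no distinguished equilibrium. It is a basic tool in the analysis of synchronization \cite{Stan} and in the construction of finite abstractions \cite{Pola}.

Its version with inputs, incremental input-to-state stability ($\delta$-ISS), has a Lyapunov theory \cite{Angeli} and can be enforced by backstepping when the dynamics are known \cite{ZT}. Classically, backstepping is arranged so that the error system has a negative diagonal and a skew-symmetric coupling \cite{KKT}. Such a system is contracting \cite{JL}, and contracting systems tolerate bounded perturbations \cite{LS}. Both facts are collected in \cite[Lemmas 2 and 4]{RK}, and they are the closest antecedents of our argument.

When the drift is unknown, one can backstep on a Gaussian process (GP) model of it \cite{Capone}. Sundarsingh, Dey and Jagtap \cite{SDJ} introduced $\delta$-ISpS to describe the resulting closed loop. Their main result, \cite[Theorem 4.1]{SDJ}, asserts this property with probability at least $1-\epsilon$ when the gains exceed certain thresholds. Their proof, the only one we know, first establishes a Lyapunov criterion. It then estimates a Lyapunov derivative separately for the first, intermediate and last subsystems, sums the estimates, and uses the thresholds to absorb the cross terms. The model error is bounded by quoting \cite{CG}. Later papers treat other controllers, for two-block systems \cite{SSDJ} and for input matrices of full row rank \cite{SGJ}, again through Lyapunov criteria and conditions on the gains.

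Here we observe that the recursion defining the controller already says that the closed loop is a stable linear system driven by the model error. Solving that system proves the theorem. The Lyapunov criterion, the subsystem estimates and the thresholds all drop out. Probability is needed only to put a computable value on the offset, and we prove the known bounds that do so, with a correction to one constant in \cite{SDJ}. The ingredients are classical; our contribution is the reduction of the theorem to them. No proof below depends on a cited result.

\section{Incremental Input-to-State Practical Stability}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum of the norm of a signal, and $\mathbf I_n$ for the identity matrix. The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $H_k$. Its norm is $\|\cdot\|_k$, and $\langle f,k(p,\cdot)\rangle=f(p)$ for $f\in H_k$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

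\subsection{Control System}
\begin{definition}\label{def:sys}
A control system on $\X\subseteq\R^d$ is an equation $\dot\xi=F(\xi,\upsilon)$ with $F$ locally Lipschitz, together with a set $\mathcal U$ of measurable, locally essentially bounded inputs. The solution starting at $x$ under the input $\upsilon$ is denoted by $\xi_{x\upsilon}$. As in \cite{SDJ}, $\X$ is required to be forward invariant: $\xi_{x\upsilon}(t)\in\X$ for all $x\in\X$, $\upsilon\in\mathcal U$ and $t\ge0$.
\end{definition}

\subsection{Incremental Input-to-State Practical Stability}
\begin{definition}[\cite{SDJ}]\label{def:isps}
A control system is $\delta$-ISpS if, for some metric $\dd$, some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and some $c>0$,
\[
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\le\beta(\dd(x,x'),t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c
\]
whenever $t\ge0$, $x,x'\in\X$ and $\upsilon,\upsilon'\in\mathcal U$.
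\end{definition}

Any bounded metric satisfies this inequality once $c$ is large, so the content of a $\delta$-ISpS theorem lies in its metric and its offset. We use the metric constructed in \cite{SDJ} and give the offset explicitly.

\section{System Description}
\subsection{Strict Feedback-form}
The state is $x=(x_1,\dots,x_h)\in\X=\X_1\times\dots\times\X_h$, where $\X_i\subseteq\R^n$. The dynamics are
\begin{equation}\label{eq:sys}
\dot\xi_i=f_i(\xi_1,\dots,\xi_i)+b_i\xi_{i+1}\quad(1\le i\le h),\qquad \xi_{h+1}:=\upsilon .
\end{equation}
Thus $f_i$ is defined on $\mathcal N_i=\X_1\times\dots\times\X_i$. Its components are $f_{i,1},\dots,f_{i,n}$.

\begin{assumption}\label{as:b}
The constants $b_i\in\R$ are known and nonzero.
\end{assumption}

\begin{assumption}\label{as:rkhs}
Each unknown function $f_{i,j}$ lies in the RKHS of a known continuous kernel $k_{i,j}$, and $\|f_{i,j}\|_{k_{i,j}}\le B_{i,j}$.
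\end{assumption}

\subsection{Gaussian Process}
Each of the $nh$ scalar components is learned separately. We fix one and omit the indices $i,j$ until the end of the proof of Lemma \ref{lem:gp}. The data are points $p_1,\dots,p_N$ and measurements $y_l=f(p_l)+w_l$. The kernel, the sample size $N$ and a regularization parameter $r>0$ (called $\rho_f$ in \cite{SDJ}) are fixed in advance. Put
\[
K=[k(p_l,p_m)]_{l,m},\qquad M=K+r^2\mathbf I_N,\qquad \bar k(p)=[k(p_l,p)]_l .
\]
The posterior mean, the posterior variance and the information gain of the sample are
\[
\mu(p)=\bar k(p)^\top M^{-1}y,\qquad
\rho^2(p)=k(p,p)-\bar k(p)^\top M^{-1}\bar k(p),\qquad
\Gamma=\tfrac12\ln\det(\mathbf I_N+r^{-2}K).
\]
As in \cite{SDJ}, we suppose throughout that $\bar\rho=\sup_p\rho(p)$ is finite. This is automatic if $\X$ is compact or $k$ is bounded. For statements involving $\epsilon$ we use the noise model of \cite{CG}, on which \cite{SDJ} relies. It allows adaptive sampling.

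\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that, for every component, every $l$ and every $t\in\R$,
\[
\mathbb E\big[e^{tw_l}\mid p_1,\dots,p_l,w_1,\dots,w_{l-1}\big]\le e^{\sigma^2t^2/2}.
\]
\end{assumption}

The two bounds below are essentially those of \cite[Lemma 2]{Hashimoto} and \cite[Theorem 3.11]{AY}. We derive both from one projection, applying the idea of \cite{GW} to the kernel plus white noise (compare \cite[Section 3.4]{Kanagawa}). The device of averaging over an auxiliary GP is from \cite{CG}.

\begin{lemma}\label{lem:gp}
Under Assumption \ref{as:rkhs}, for every data set and every $p$,
\begin{equation}\label{eq:R}
|f(p)-\mu(p)|\le R\,\rho(p),\qquad R:=\big(\|f\|_k^2+r^{-2}\|w\|^2-y^\top M^{-1}y\big)^{1/2}.
\end{equation}
If Assumption \ref{as:noise} also holds and $\epsilon\in(0,1)$, then with probability at least $1-\epsilon$ all $nh$ components satisfy
\begin{equation}\label{eq:eta}
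R\le\eta:=B+\frac{\sigma}{r}\sqrt{2\big(\Gamma+\ln(nh/\epsilon)\big)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\R^N$. In $H_k\oplus\R^N$ the vectors $u_l=(k(p_l,\cdot),r\mathbf e_l)$ have Gram matrix $M$. The projection $P$ onto the orthogonal complement of their span therefore satisfies
\[
\langle Pa,Pa'\rangle=\langle a,a'\rangle-[a]^\top M^{-1}[a'],\qquad [a]:=(\langle a,u_l\rangle)_l .
\]
Take $a=(f,w/r)$ and $a'=(k(p,\cdot),0)$, so that $[a]=y$ and $[a']=\bar k(p)$. Then $\langle Pa,Pa'\rangle=f(p)-\mu(p)$, $\|Pa\|=R$ and $\|Pa'\|=\rho(p)$. Thus \eqref{eq:R} is the Cauchy--Schwarz inequality. The triangle inequality gives
\[
R\le B+\sqrt Q/r,\qquad Q:=\|P(0,w)\|^2=\|w\|^2-r^2w^\top M^{-1}w=w^\top KM^{-1}w .
\]

To bound $Q$, let $G$ be a centered GP with covariance $k/r^2$, independent of the data. Since $k$ is continuous, we may take $G$ jointly measurable. Set
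\[
Z=\exp\sum_{l=1}^N\Big(\frac{w_lG(p_l)}{\sigma}-\frac{G(p_l)^2}{2}\Big).
\]
Fixing $G$ and applying Assumption \ref{as:noise} for $l=N,\dots,1$ gives $\mathbb EZ\le1$. Now fix the data instead. A centered Gaussian variable $X$ of variance $s$ satisfies $\mathbb Ee^{tX-X^2/2}=(1+s)^{-1/2}e^{t^2s/(2+2s)}$. Using this in an orthonormal eigenbasis of $K$, we get
\[
\mathbb E[Z\mid\text{data}]=\exp\big(Q/(2\sigma^2)-\Gamma\big).
\]
By Markov's inequality, $Q>2\sigma^2(\Gamma+\ln(nh/\epsilon))$ has probability at most $\epsilon/(nh)$. A union bound over the components gives \eqref{eq:eta}.
\end{proof}

We now restore the indices, and write $\mu_i,\bar\rho_i,R_i,\eta_i$ for the vectors with components indexed by $j$. By \eqref{eq:R},
\begin{equation}\label{eq:err}
\sup_{\mathcal N_i}\|f_i-\mu_i\|\le\|R_i\|\,\|\bar\rho_i\|<\infty .
\end{equation}

\begin{remark}
In \cite[Lemma 3.5]{SDJ}, the constant $\eta$ has $\sigma$ in place of $\sigma/r$, and the maximum information gain plus one in place of $\Gamma$. Our constant is no larger when $r\ge1$, which covers the range of the theorem quoted there, \cite[Theorem 2]{CG}. For small $r$ the factor $1/r$ cannot be omitted. Take $k\equiv1$, $f=0$, $N=1$ and Gaussian noise. As $r\to0$, the error $|w_1|/(1+r^2)$ tends to $|w_1|$. Since $\rho\le r$ and $\Gamma=\frac12\ln(1+r^{-2})$, the bound without that factor tends to zero.
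\end{remark}

\section{Backstepping Control Design Scheme}
Given gains $\lambda_1,\dots,\lambda_h$, set $\psi_{-1}=\psi_0=x_0=0$ and $b_0=0$. For $1\le i\le h$ define the function $\psi_i$ of $x_1,\dots,x_i$ by
\begin{equation}\label{eq:psi}
\psi_i=-\frac1{b_i}\Big(\mu_i+b_{i-1}(x_{i-1}-\psi_{i-2})+\lambda_i(x_i-\psi_{i-1})-\sum_{j<i}\frac{\partial\psi_{i-1}}{\partial x_j}(\mu_j+b_jx_{j+1})\Big).
\end{equation}
The control law of \cite{SDJ}, with external input $\hat\upsilon$, is
\begin{equation}\label{eq:law}
\upsilon=\psi_h(\xi)+\hat\upsilon/b_h .
\end{equation}
We keep the standing conventions of that paper. The closed loop is a control system on $\X$ in the sense of Definition \ref{def:sys}. The virtual controls $\psi_1,\dots,\psi_{h-1}$ are $C^1$ near $\X$, and there are constants $L_{ij}$ with $\|\partial\psi_{i-1}/\partial x_j\|\le L_{ij}$ on $\X$ for $j<i\le h$. We put $L_{ii}=1$ and
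\[
\varphi_i(x)=x_i-\psi_{i-1},\qquad \varphi=(\varphi_1,\dots,\varphi_h),\qquad \dd(x,x')=\|\varphi(x)-\varphi(x')\| .
\]
One recovers $x_1,x_2,\dots$ successively from $\varphi(x)$, so $\varphi$ is injective and $\dd$ is a metric.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} under Assumptions \ref{as:b} and \ref{as:rkhs}, with the control law \eqref{eq:law} and the conventions above. Suppose $\lambda:=\min_i\lambda_i>0$. Then, for every data set, the closed loop is $\delta$-ISpS with respect to $\hat\upsilon$. Specifically, for any numbers $\Delta_i\ge\sup_{\mathcal N_i}\|f_i-\mu_i\|$,
\begin{equation}\label{eq:main}
\dd(\xi_{x\hat\upsilon}(t),\xi_{x'\hat\upsilon'}(t))\le e^{-\lambda t}\dd(x,x')+\frac1\lambda\|\hat\upsilon-\hat\upsilon'\|_\infty+c,
\qquad
c=\frac2\lambda\bigg(\sum_{i=1}^h\Big(\sum_{j\le i}L_{ij}\Delta_j\Big)^2\bigg)^{1/2},
\end{equation}
for all $t\ge0$, $x,x'\in\X$ and $\hat\upsilon,\hat\upsilon'\in\mathcal U$. If Assumption \ref{as:noise} also holds, then with probability at least $1-\epsilon$ one may take $\Delta_i=\|\eta_i\|\|\bar\rho_i\|$ for all $i$.
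\end{theorem}

\begin{proof}
Write $x_{h+1}=\upsilon$ and $\varphi_0=0$. Since $\partial\varphi_i/\partial x_i=\mathbf I_n$ and $\partial\varphi_i/\partial x_j=-\partial\psi_{i-1}/\partial x_j$ for $j<i$, definition \eqref{eq:psi} rearranges to
\[
\sum_{j\le i}\frac{\partial\varphi_i}{\partial x_j}(\mu_j+b_jx_{j+1})=-b_{i-1}\varphi_{i-1}-\lambda_i\varphi_i+b_i(x_{i+1}-\psi_i).
\]
The last term is $b_i\varphi_{i+1}$ if $i<h$, and $\hat\upsilon$ if $i=h$. The left side is the derivative of $\varphi_i$ along \eqref{eq:sys}, with $\mu=(\mu_i)_i$ in place of $f=(f_i)_i$. Hence $\zeta=\varphi(\xi)$ satisfies, almost everywhere,
\begin{equation}\label{eq:lin}
\dot\zeta=A\zeta+q,\qquad q=(0,\dots,0,\hat\upsilon)+g(\xi),\qquad g=D\varphi\cdot(f-\mu).
\end{equation}
Here $A$ is the constant block tridiagonal matrix with $A_{ii}=-\lambda_i\mathbf I_n$ and $A_{i,i+1}=-A_{i+1,i}=b_i\mathbf I_n$. Moreover $\|g_i\|\le\sum_{j\le i}L_{ij}\Delta_j$, so $\|g\|\le\lambda c/2$ on $\X$.

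The off-diagonal part of $A$ is skew-symmetric. Thus $\frac{d}{dt}\|e^{At}z\|^2\le-2\lambda\|e^{At}z\|^2$ for every $z$, and so $\|e^{At}\|\le e^{-\lambda t}$. For two trajectories, variation of constants now gives
\begin{align*}
\|\zeta(t)-\zeta'(t)\|&=\Big\|e^{At}\big(\zeta(0)-\zeta'(0)\big)+\int_0^te^{A(t-s)}\big(q(s)-q'(s)\big)\,ds\Big\|\\
&\le e^{-\lambda t}\dd(x,x')+\frac1\lambda\big(\|\hat\upsilon-\hat\upsilon'\|_\infty+\lambda c\big),
\end{align*}
which is \eqref{eq:main}. Finite $\Delta_i$ exist by \eqref{eq:err}, and the last assertion follows from \eqref{eq:eta} and \eqref{eq:err}.
\end{proof}

\begin{remark}
The gains allowed in \cite[Theorem 4.1]{SDJ} are
\begin{equation}\label{eq:gains}
\lambda_i>\sum_{j\le i}L_{ij}\quad(i<h),\qquad \lambda_h>\frac12+\sum_{j\le h}L_{hj}.
\end{equation}
They are positive, so Theorem \ref{thm:main} contains that theorem. On a compact $\X$, as used there, finite $\Delta_i$ exist by continuity, and Lemma \ref{lem:gp} serves only to evaluate $c$. Forward invariance is used only to keep the trajectories in $\X$. Without it, \eqref{eq:main} holds until one of them leaves.
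\end{remark}

\begin{remark}
The Lyapunov inequality of \cite{SDJ} is not needed, but it too can be read off \eqref{eq:lin}. With $z=\zeta-\zeta'$ and $V=\|z\|^2$, the inequality $2ab\le a^2+b^2$ gives
\begin{align*}
\dot V&\le-2\sum_i\lambda_i\|z_i\|^2+2\|z_h\|\|\hat\upsilon-\hat\upsilon'\|+4\sum_i\sum_{j\le i}L_{ij}\|z_i\|\Delta_j\\
&\le-\kappa V+\|\hat\upsilon-\hat\upsilon'\|^2+2\sum_i\sum_{j\le i}L_{ij}\Delta_j^2,
\end{align*}
where $\kappa$ is twice the smallest margin in \eqref{eq:gains}. The thresholds come entirely from the second step.

The proof in \cite{SDJ} ends with $\beta(s,t)=6e^{-\kappa t}s^2$ and an offset quadratic in the $\Delta_j$. These formulas are not part of its theorem, and they cannot be retained. They rest on the inequality $V\ge\dd$, whereas $V=\dd^2$. At $t=0$ with equal inputs they would give $s\le6s^2+c$, which fails at $s=1/12$ whenever $c<1/24$.
\end{remark}

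We also obtain the probability-one offset of \cite[Corollary 4.5]{SDJ}. The estimate it quotes from \cite{Hashimoto} is for bounded noise, and we make that hypothesis explicit.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose every noise sample has absolute value at most $r$ almost surely. Then, with probability one, \eqref{eq:main} holds with
\[
\Delta_i=\|\tilde\eta_i\|\|\bar\rho_i\|,\qquad \tilde\eta_{i,j}=\big(B_{i,j}^2-y_{i,j}^\top M_{i,j}^{-1}y_{i,j}+N\big)^{1/2}.
\]
\end{corollary}

\begin{proof}
In \eqref{eq:R} we have $r^{-2}\|w\|^2\le N$, so $R_{i,j}\le\tilde\eta_{i,j}$. Apply \eqref{eq:err}.
\end{proof}

\section{Case Study}
We work out two examples by hand. The first attains the offset in \eqref{eq:main}. In the second, the standing conventions hold on the whole space and the metric is unbounded.

\subsection{A Scalar System}
Let $h=n=b_1=1$ and $\X=\R$, so that $\dd(x,x')=|x-x'|$. Given $\Delta,\lambda>0$, put $\omega=\pi\lambda/(2\Delta)$. The drift $f(x)=\Delta\sin\omega x$ lies in the RKHS of $k(x,x')=\cos\omega(x-x')$. One exact measurement at the origin gives $\mu=0$, and the closed loop is
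\[
\dot\xi=-\lambda\xi+\Delta\sin\omega\xi+\hat\upsilon .
\]
For $\hat\upsilon=0$, both points $\pm\Delta/\lambda$ are equilibria. Any valid offset for this metric is therefore at least $2\Delta/\lambda$, whatever $\beta$ and $\gamma$ are. This is the value given by \eqref{eq:main} with $\Delta_1=\Delta$.

\subsection{A Two-block System on the Whole Space}
Let $h=2$ and $\X=\R^{2n}$, and use squared-exponential kernels. Then $f$ and $\mu$ are smooth and bounded, and $\bar\rho_1,\bar\rho_2$ are finite. Each component of $\mu_1$ is a finite linear combination of Gaussians, so $\psi_1=-(\mu_1+\lambda_1x_1)/b_1$ admits the finite bound
\[
L_{21}=\big(\lambda_1+\sup\|D\mu_1\|\big)/|b_1| .
\]
Consequently $\varphi$ is a bi-Lipschitz bijection of $\R^{2n}$ and $g$ is bounded. By \eqref{eq:lin}, no solution escapes in finite time. Theorem \ref{thm:main} thus applies globally, for all positive gains, with $\dd$ comparable to the Euclidean distance and
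\[
c=\frac2\lambda\sqrt{\Delta_1^2+(L_{21}\Delta_1+\Delta_2)^2}.
\]

\section{Conclusion}
In backstepping coordinates, the closed loop of \cite{SDJ} is a stable linear system forced by the external input and the learning error. Under the invariance and boundedness conventions of that paper, variation of constants gives $\delta$-ISpS for all positive gains and every data set. The statistical assumption enters only when the offset is evaluated.

\begin{thebibliography}{99}
\bibitem{Stan} G.-B. Stan and R. Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Trans. Automat. Control}, vol.~52, no.~2, pp.~256--270, 2007.

\bibitem{Pola} G. Pola, A. Girard, and P. Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, no.~10, pp.~2508--2516, 2008.

\bibitem{Angeli} D. Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Automat. Control}, vol.~47, no.~3, pp.~410--421, 2002.

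\bibitem{ZT} M. Zamani and P. Tabuada, ``Backstepping design for incremental stability,'' \emph{IEEE Trans. Automat. Control}, vol.~56, no.~9, pp.~2184--2189, 2011.

\bibitem{KKT} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{JL} J. Jouffroy and J. Lottin, ``Integrator backstepping using contraction theory: a brief methodological note,'' in \emph{Proc. 15th IFAC World Congress}, 2002.

\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{RK} M. M. Rayguru and I. N. Kar, ``A contraction theory approach for analysis of performance recovery in dynamic surface control,'' arXiv:1511.00120, 2015.

\bibitem{Capone} A. Capone and S. Hirche, ``Backstepping for partially unknown nonlinear systems using Gaussian processes,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~2, pp.~416--421, 2019.

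\bibitem{SDJ} D. S. Sundarsingh, B. S. Dey, and P. Jagtap, ``Backstepping design for incremental input-to-state stabilization of unknown systems,'' arXiv:2411.01872, 2024.

\bibitem{CG} S. R. Chowdhury and A. Gopalan, ``On kernelized multi-armed bandits,'' in \emph{Proc. 34th International Conference on Machine Learning}, pp.~844--853, 2017.

\bibitem{SSDJ} P. Sangeerth, D. S. Sundarsingh, B. S. Dey, and P. Jagtap, ``Controller for incremental input-to-state practical stabilization of partially unknown systems with invariance guarantees,'' arXiv:2510.10450, 2025.

\bibitem{SGJ} P. Sangeerth, P. Ghosh, and P. Jagtap, ``Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets,'' arXiv:2611.13556, 2026.

\bibitem{Hashimoto} K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, ``Learning-based symbolic abstractions for nonlinear control systems,'' \emph{Automatica}, vol.~146, 110646, 2022.

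\bibitem{AY} Y. Abbasi-Yadkori, \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.

\bibitem{GW} M. Golomb and H. F. Weinberger, ``Optimal approximation and error bounds,'' in \emph{On Numerical Approximation} (R. E. Langer, ed.), pp.~117--190, University of Wisconsin Press, 1959.

\bibitem{Kanagawa} M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, ``Gaussian processes and kernel methods: a review on connections and equivalences,'' arXiv:1807.02582, 2018.
\end{thebibliography}
\end{document}
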